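# The Corner Index of Manifold-Valued Descriptions of Compact Sets: Worst-Case Order $\sqrt m$ for Two Local Inequalities and $m$ for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manifold-valued constraint describes a feasible set as the preimage of a submanifold with corners. The index of a corner counts the active inequalities. We consider compact subsets of $m$-dimensional manifolds, $m\ge4$, which are locally given by $\ell$ smooth inequalities satisfying the Mangasarian–Fromovitz condition. We minimize the largest corner index over all target manifolds and all descriptions satisfying the Zowe–Kurcyusz–Robinson condition. For $\ell=2$, the worst case lies between $\sqrt{m/2}$ and $5\sqrt m$, whereas it is exactly $m$ for classical inequality constraints. For every fixed $\ell\ge3$, it is of order $m$. The lower bounds for general targets come from convex bodies in $\mathbb R^m$ and also bound the dimension of the set of Lagrange multipliers.

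**AMS subject classifications.** 90C30, 90C46, 49Q99, 55M20

## 1 Introduction

The optimality conditions of a constrained problem depend on how its feasible set $\mathcal F$ is written down. On an $m$-dimensional manifold $\mathcal M$, the classical form is
$$\mathcal F=\{p\in\mathcal M: g(p)\le0\},\qquad g\colon\mathcal M\to\mathbb R^r;$$
see [4, 18]. Bergmann, Herzog, Ortiz López and Schiela [5] introduced the more general problem
$$\text{Minimize } f(p),\quad p\in\mathcal M,\qquad\text{s.t. } g(p)\in\mathcal K,\tag{1.1}$$
where $g$ maps into a manifold $\mathcal N$ and $\mathcal K\subset\mathcal N$ is a submanifold with corners. In an adapted chart, (1.1) is a nonlinear program whose number of active inequalities is the index of the corner $g(p)$. Under the Zowe–Kurcyusz–Robinson constraint qualification (ZKRCQ), local minimizers have a non-empty compact set of multipliers.

One motivation in [5] is that inequalities which are available locally may have no global meaning. If $\mathcal F$ is itself a submanifold with corners, the choice $g=\mathrm{id}$ removes this difficulty at no cost. The framework also covers more general feasible sets. One may therefore hope that a set which is given locally by $\ell$ qualified inequalities always has a description (1.1) with corners of index at most $\ell$.

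We show that this fails, and we determine the order of the loss. Let $I(m,\ell)$ be the smallest index which suffices, under ZKRCQ, for all compact sets that are locally given by $\ell$ inequalities satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ). For $m\ge4$, and in each smoothness class $C^s$, $1\le s\le\infty$, we prove
$$\sqrt{m/2}<I(m,2)\le5\sqrt m,\tag{1.2}$$
$$\lfloor m/4\rfloor+2\le I(m,\ell)\le\ell m\qquad\text{for }\ell\ge3.\tag{1.3}$$
If only classical descriptions are admitted, the worst case for $\ell=2$ is exactly $m$, and the upper bound $\ell m$ remains valid. Thus manifold-valued constraints reduce the worst-case order from $m$ to $\sqrt m$ for two local inequalities, and they do not reduce it for any fixed larger number. For an individual set they save at most $m-2$ inequalities, which is sharp.

The closest earlier results known to us are qualitative. The local faces of a manifold with corners need not fit together to embedded faces; see Jänich [10] and the teardrop example of Joyce [11]. The number of polynomial inequalities needed for a polyhedron is studied in [2, 9], without a constraint qualification. Local reformulations which achieve MFCQ are considered in [1]. We know of no earlier bounds for the index that allow arbitrary targets. Borrowed topological ideas are credited where they are used.

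Section 2 contains the definitions, and Section 3 characterizes the smallest index in terms of $\partial\mathcal F$ alone. Section 4 compares it with the classical number of constraints. The upper bound in (1.2) is proved in Section 5, and both lower bounds in Section 6.

Manifolds are finite-dimensional, Hausdorff, second countable and without boundary. The *multiplicity* of a map is the largest cardinality of a fibre. For metrizable spaces, $\dim$ is the covering dimension, and we use its standard properties from [7].

## 2 Local and Global Descriptions

Fix $1\le s\le\infty$ and a $C^\infty$-manifold $\mathcal M$ of dimension $m\ge2$.

**Definition 2.1.** A *local description* of $\mathcal F\subset\mathcal M$ at $p\in\partial\mathcal F$ consists of $C^s$-functions $g_1,\dots,g_k$ which vanish at $p$, satisfy $\mathcal F=\{g_1,\dots,g_k\le0\}$ near $p$, and fulfill
$$g_i'(p)\,v<0\quad\text{for some }v\in T_p\mathcal M\text{ and all }i.\tag{MFCQ}$$
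We write $\lambda(\mathcal F)$ for the least $\ell$ such that every boundary point has a local description with $k\le\ell$.

Under MFCQ, the derivatives $g_i'(p)$ are non-zero and generate the *normal cone*, i.e., the polar of the tangent cone of $\mathcal F$ at $p$. In particular, each extreme ray of this cone is spanned by one of them.

**Assumption 2.2.** The set $\mathcal F$ is compact, $\partial\mathcal F\ne\emptyset$, and $\lambda(\mathcal F)<\infty$.

A closed set $\mathcal K\subset\mathcal N$ is a *submanifold with corners* if each $q\in\mathcal K$ has an adapted chart. This is a chart $\psi$ with $\psi(q)=0$ in which $\mathcal K$ is given by $\psi_1,\dots,\psi_k\le0$ and the vanishing of a fixed number of further coordinates. The number $k$ is the *index* of $q$. The linearized conditions define the cone $T^i_q\mathcal K$ of inner tangent vectors.

**Definition 2.3.** A *description* of $\mathcal F$ is a triple $(g,\mathcal N,\mathcal K)$ of class $C^s$ with $\mathcal F=g^{-1}(\mathcal K)$ and
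$$\operatorname{image}g'(p)-T^i_{g(p)}\mathcal K=T_{g(p)}\mathcal N\quad\text{for all }p\in\mathcal F.\tag{ZKRCQ}$$
Its *index* is the largest index of $g(p)$, $p\in\mathcal F$. It is *classical* if $\mathcal N=\mathbb R^r$ and $\mathcal K=\mathbb R^r_-$. We write $\iota(\mathcal F)$ for the least index of a description and $\nu(\mathcal F)$ for the least $r$ in a classical description.

In adapted charts, ZKRCQ is equivalent to the Mangasarian–Fromovitz condition [5, Section 3]. Since $\mathcal F$ has interior points, this excludes equality constraints. Hence the functions $g_i=\psi_i\circ g$ form local descriptions, and $\lambda\le\iota\le\nu$.

It will be convenient to normalize all local descriptions in the same way.

**Lemma 2.4.** There are a smooth vector field $\xi$, an open set $\Omega\supset\partial\mathcal F$ and a continuous function $u\colon\Omega\to(-t_0,t_0)$, with $\mathcal F\cap\Omega=\{u\le0\}$ and $\partial\mathcal F=\{u=0\}$, such that the following holds at each $p\in\partial\mathcal F$. Here a *minorant* is a $C^s$-function $\gamma\le u$ on an open subset of $\Omega$.

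1. For every local description $(g_i)$ at $p$, we have $u=\max_i\gamma_i$ near $p$, where $\gamma_i$ is a minorant with the same zeros as $g_i$.
2. A minorant with $\gamma(p)=0$ satisfies $\gamma'(p)\,\xi(p)=1$.
3. If finitely many minorants vanish at $p$ and their zero sets cover $\partial\mathcal F$ near $p$, then they form a local description.

*Proof.* We require $\xi(p)$ to be positive on all non-zero elements of the normal cone at $p$. This condition is convex, and MFCQ allows us to satisfy it locally. A partition of unity yields such a field with compact support. Let $\Phi_t$ be its flow.

Take coordinates $(x,y)$ near $p$ with $\xi=\partial_y$. By the implicit function theorem, $g_i$ has the sign of $\gamma_i=y+h_i(x)$ for a $C^s$-function $h_i$. So $\partial\mathcal F$ is locally the graph of $-\max_ih_i$. In particular, it is a topological $(m-1)$-manifold. By compactness, $(p,t)\mapsto\Phi_t(p)$ maps some $\partial\mathcal F\times(-t_0,t_0)$ homeomorphically onto an open set $\Omega$. Setting $u(\Phi_t(p))=t$ gives (1).

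Assertion (2) follows from $\gamma(\Phi_t(p))\le t$, with equality at $t=0$. For (3), a point near $p$ outside $\mathcal F$ equals $\Phi_t(p')$ with $p'\in\partial\mathcal F$ near $p$ and small $t>0$. One of the minorants vanishes at $p'$, and by (2) it increases strictly along the flow near $p$. ∎

## 3 Sheet Systems

The next notion is modeled on the boundary of a manifold with corners in [11], which consists of pairs of a point and a local face.

**Definition 3.1.** A *sheet system* is a compact metrizable space $E$ with a continuous, locally injective surjection $\pi\colon E\to\partial\mathcal F$, such that each point of $E$ has a neighborhood whose image lies in the zero set of a minorant. A compact set $S\subset\partial\mathcal F$ is *supported* if it lies locally in the zero set of a minorant.

The disjoint union of finitely many supported sets covering $\partial\mathcal F$ is a sheet system. To extend sheets beyond $\partial\mathcal F$, we fix a complete Riemannian metric on $\mathcal M$.

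**Lemma 3.2.** Let $E$ be a sheet system of multiplicity at most $L$. For small $\eta>0$, there are a manifold $\hat E$, a local diffeomorphism $\hat\pi\colon\hat E\to\Omega$, and a continuous map $(p,e)\mapsto[p,e]\in\hat\pi^{-1}(p)$, defined for $\operatorname{dist}(p,\pi(e))\le\eta$, with these properties:

1. $[p,e]\ne[p,e']$ if $e\ne e'$ and $\pi(e)=\pi(e')$. In particular, $e\mapsto[\pi(e),e]$ embeds $E$ in $\hat E$.
2. The set $Q$ of all $[p,e]$ is a compact neighborhood of $E$ on which $\hat\pi$ has multiplicity at most $L$.

*Proof.* Choose a metric $d$ on $E$ and $\rho>0$ such that distinct points of a fibre have distance greater than $3\rho$. By compactness, for small $\eta$,
$$\operatorname{dist}(\pi(e),\pi(e'))\le4\eta\quad\Longrightarrow\quad d(e,e')\notin[\rho,3\rho].$$
Take a copy of the open ball $B(\pi(e),2\eta)$ for each $e$, and identify $(p,e)$ with $(p,e')$ if $d(e,e')<\rho$. The implication shows that this relation is transitive.

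Two balls are either glued along their whole overlap or remain disjoint, so the quotient $\hat E$ is Hausdorff. The class $[p,e]$ is locally independent of $e$. It is thus continuous, and countably many balls cover $\hat E$. Property (1) holds by the choice of $\rho$, and $Q$ is a compact neighborhood of $E$.

If $Q$ had $L+1$ points in a fibre for arbitrarily small $\eta$, a limit would give $L+1$ points at mutual distance at least $\rho$ in a fibre of $\pi$. ∎

**Proposition 3.3.** The number $\iota(\mathcal F)$ is the least multiplicity of a sheet system. If $r$ supported sets cover $\partial\mathcal F$, then $\nu(\mathcal F)\le r$.

*Proof.* Given a description, let $E$ consist of the pairs $(p,R)$ with $p\in\partial\mathcal F$ and $R$ an extreme ray of $(T^i_{g(p)}\mathcal K)^\circ$. We regard $E$ as a subset of the bundle of rays of $g^*T^*\mathcal N$. In an adapted chart, it is the disjoint union of copies of the sets $\partial\mathcal F\cap\{g_i=0\}$, with $R$ spanned by $\psi_i'(g(p))$. So $E$ is closed in this bundle, and thus compact. By Lemma 2.4(1), it is a sheet system, and its multiplicity is the index of the description.

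Conversely, let $E$ be a sheet system and apply Lemma 3.2. By a partition of unity on $\hat E$, glue the pull-backs of the minorants from Definition 3.1 with the constant $-t_0$ on $\hat E\setminus E$. Then subtract a non-negative smooth function with zero set $E$. The result $\hat\gamma\in C^s(\hat E)$ vanishes on $E$ and satisfies $\hat\gamma<u\circ\hat\pi$ elsewhere.

Choose a smooth map $\beta\colon\hat E\to\mathbb R^b$ without zeros on $E$, such that $\hat\pi$ is injective on the support of each component. The values of $\beta$ on a fibre of $\pi$ are then linearly independent. Define
$$\mathcal K_1=\{(p,x)\in\mathcal M\times\mathbb R^b:\ \hat\gamma(e)+\langle\beta(e),x\rangle\le0\text{ for all }e\in Q\cap\hat\pi^{-1}(p)\}.$$

Let $p\in\mathcal F$. Over a small neighborhood of $p$, the compact set $Q$ lies on the finitely many local sections of $\hat\pi$ through $Q\cap\hat\pi^{-1}(p)$. Sections through points outside $E$ give inequalities which are strict near $(p,0)$. Sections through points of $E$ stay in $Q$. Hence, near $(p,0)$, the set $\mathcal K_1$ is given by $|\pi^{-1}(p)|$ active inequalities with independent derivatives. For $p\in\partial\mathcal F$, their restrictions to $x=0$ form a local description by Lemma 2.4(3).

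Consequently, in an open neighborhood $\mathcal N_1$ of $\mathcal F\times\{0\}$, the set $\mathcal K_1$ is a submanifold with corners which meets $\mathcal M\times\{0\}$ exactly in $\mathcal F\times\{0\}$. Let $\mathcal N_0$ be a smaller open neighborhood with compact closure in $\mathcal N_1$. Then
$$\mathcal N=(\mathcal M\times\mathbb R^b)\setminus(\mathcal K_1\cap\partial\mathcal N_0),\qquad\mathcal K=\mathcal K_1\cap\mathcal N_0,\qquad g(p)=(p,0)$$
is a description whose index is the multiplicity of $E$.

Finally, let supported sets $S_1,\dots,S_r$ cover $\partial\mathcal F$. Gluing minorants with the constant $-t_0$ gives $g_i\in C^s(\mathcal M)$ with $g_i=0$ on $S_i$, $g_i\le u$ on $\Omega$, and $g_i<0$ outside $\Omega$. By Lemma 2.4, $\mathcal F'=\{g\le0\}$ agrees with $\mathcal F$ near $\mathcal F$, and MFCQ holds there. So $\mathcal F'\setminus\mathcal F$ is closed. We remove it by adding $\theta\,(1+g_1^2)$ to $g_1$, where $\theta\ge0$ is smooth, vanishes near $\mathcal F$, and equals $1$ on $\mathcal F'\setminus\mathcal F$. ∎

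## 4 Comparison with Classical Constraints

To obtain a classical description, we have to number the sheets globally. For quotient maps of free group actions, the following lemma gives the upper bound conjectured in [12, Conjecture 3.5]. We include a proof without claiming priority.

**Lemma 4.1.** Let $\pi\colon E\to X$ be a continuous, locally injective map of compact metrizable spaces with multiplicity at most $L$. Suppose that the set of points with at least two preimages has dimension at most $d$, where $d\ge0$. Then $E$ is the union of $L+d$ closed sets on each of which $\pi$ is injective.

*Proof.* Let $X_j$ be the closed set of points with at least $j$ preimages. We show by induction on $r\ge1$ that $r$ sets suffice whenever $\dim X_j\le r-j$ for all $j\ge2$ with $X_j\neq\emptyset$. For $r=1$, the map is injective.

Let $r\ge2$, and consider the non-empty sets $Y_j=\pi^{-1}(X_j)$, $j\ge2$. The sum theorem gives $\dim Y_j=\dim X_j$. Each $Y_j$ contains a zero-dimensional $F_\sigma$-set whose removal lowers its dimension. This follows by induction on the dimension, applied to the union of the boundaries of a suitable countable base. The union of these $F_\sigma$-sets is zero-dimensional, so every point has arbitrarily small neighborhoods whose boundaries miss it.

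We can therefore cover $E$ by finitely many open sets $O_a$ such that $\pi$ is injective on $\overline{O_a}$ and $\dim(\partial O_a\cap Y_j)<\dim X_j$. The map $\pi$ is injective on the open set
$$E_1=\bigcup_a\Big(O_a\setminus\bigcup_{c<a}\pi^{-1}\big(\pi(\overline{O_c})\big)\Big),$$
and $\pi(E)\setminus\pi(E_1)\subset\bigcup_a\pi(\partial O_a)$. A point with $j$ preimages in $E\setminus E_1$ thus lies in
$$X_{j+1}\cup\Big(X_j\cap\bigcup_a\pi(\partial O_a)\Big),$$
which has dimension at most $r-1-j$.

By induction, $r-1$ closed sets of injectivity cover $E\setminus E_1$. A locally injective map which is injective on a compact set is injective near it. Together with $E_1$, we obtain a cover by $r$ open sets of injectivity, which we shrink to a closed cover. ∎

**Theorem 4.2.** Under Assumption 2.2, we have $\nu(\mathcal F)\le m\,\lambda(\mathcal F)$ and $\nu(\mathcal F)\le\iota(\mathcal F)+m-2$.

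*Proof.* By Ostrand's theorem [7], a compact metric space of dimension $m-1$ is covered by $m$ finite families, each consisting of disjoint, arbitrarily small closed sets. For $\partial\mathcal F$, Lemma 2.4(1) covers the union of each family by $\lambda(\mathcal F)$ supported sets. Proposition 3.3 gives the first bound.

For the second, take a sheet system $E$ of multiplicity $\iota(\mathcal F)$. Cover it by finitely many closed sets $C_a$ on which $\pi$ is injective. The sets
$$U_a=\operatorname{int}\pi(C_a)\setminus\bigcup_{c<a}\pi(C_c)$$
are open in $\partial\mathcal F$ and disjoint, and their union is dense. So $E^*=\bigcup_a\big(C_a\cap\pi^{-1}(\overline{U_a})\big)$ is again a sheet system.

Points with two preimages in $E^*$ lie in $\bigcup_a\partial U_a$. This set is nowhere dense in an $(m-1)$-manifold and has dimension at most $m-2$. Lemma 4.1 covers $E^*$ by $\iota(\mathcal F)+m-2$ closed sets, which project homeomorphically onto supported sets. ∎

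We recall Fan's theorem [8]. If finitely many closed sets without antipodal pairs cover $\mathbb S^d$, then some pair $\{x,-x\}$ meets at least $d+2$ of them. Its use below parallels its use for local chromatic numbers in [14].

**Example 4.3.** Represent points of $\mathbb{RP}^{m-1}$ by unit vectors $x$, and let
$$\mathcal F=\{([x],y)\in\mathbb{RP}^{m-1}\times\mathbb R:\ |x_m|\le y\le2\}.$$
This models an unoriented rod with center at height $y$ above a table. It is a submanifold with corners, and $\lambda(\mathcal F)=\iota(\mathcal F)=2$.

Each $x\in\mathbb S^{m-2}=\{x_m=0\}$ determines an extreme ray of the normal cone at $([x],0)$. It is spanned by the derivative of $x_m-y$ in the local lift through $x$. The vector $-x$ determines the other extreme ray.

Given a classical description, let $A_i$ be the set of $x$ for which $g_i$ is active and its derivative spans the ray of $x$. These closed sets cover $\mathbb S^{m-2}$ and contain no antipodal pairs. By Fan's theorem, at least $m$ inequalities are active at one point. Hence the second bound in Theorem 4.2 is attained for every $m$.

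## 5 Sets with Two Local Inequalities

Throughout this section, $\lambda(\mathcal F)\le2$. We begin with a variant of Whitney's extension argument. Two functions have *the same jet* at a point if all their derivatives of order at most $s$ agree there.

**Lemma 5.1.** Let $\Gamma_1,\dots,\Gamma_N$ be non-empty compact subsets of an open ball $V\subset\mathbb R^m$. Let $f_{ij}=f_{ji}\in C^s(V)$, and suppose that $f_{ij}$ and $f_i:=f_{ii}$ have the same jet at each point of $\Gamma_i$. Then some $f\in C^s(V)$ satisfies $f\le\max_if_i$ on $V$ and $f=f_i$ on $\Gamma_i$.

*Proof.* Put $\Gamma=\bigcup_i\Gamma_i$, $d_i=\operatorname{dist}(\cdot,\Gamma_i)$ and $d=\min_id_i$. Take a Whitney partition of unity $(\omega_c)$ on $\mathbb R^m\setminus\Gamma$ [16, Ch. VI]. It has bounded overlap, and for $x\in\operatorname{supp}\omega_c$,
$$\operatorname{diam}\operatorname{supp}\omega_c\le C\,d(x),\qquad|\partial^\beta\omega_c(x)|\le C_\beta\,d(x)^{-|\beta|}.$$
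Let $\Gamma_{i(c)}$ be a set nearest to $\operatorname{supp}\omega_c$. Define $f=\sum_c\omega_cf_{i(c)}$ off $\Gamma$ and $f=f_i$ on $\Gamma_i$. Likewise, let $f^\beta=\partial^\beta f$ off $\Gamma$ and $f^\beta=\partial^\beta f_i$ on $\Gamma_i$. These definitions are consistent on intersections.

Fix a finite $k\le s$ and $|\beta|\le k$. Taylor's theorem, applied to $f_i-f_{ij}$ and $f_{ij}-f_j$, gives
$$\partial^\beta(f_i-f_j)=o\big((d_i+d_j)^{k-|\beta|}\big)\quad\text{as }d_i+d_j\to0.$$
At points off $\Gamma$ with $d=d_j$, write $f-f_j=\sum_c\omega_c(f_{i(c)}-f_j)$. Only terms with $d_{i(c)}=O(d)$ occur, so the product rule gives $\partial^\beta(f-f_j)=o(d^{k-|\beta|})$.

The two estimates imply $f^\beta-\partial^\beta f_i=o(d_i^{k-|\beta|})$ as $d_i\to0$, both on and off $\Gamma$. Thus $f^\beta$ is continuous at the points of $\Gamma$. For $|\beta|<k$, it is differentiable there, with partial derivatives $f^{\beta+e_\mu}$. Hence $f\in C^k$. ∎

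Next we record which local constraints correspond to each other. Cover $\partial\mathcal F$ by open sets $V_1,\dots,V_A$ on which $u=\max\{\gamma_a^+,\gamma_a^-\}$ with minorants $\gamma_a^\pm$. Choose smooth functions $\theta_a\ge0$ with compact support in $V_a$ and $\max_a\theta_a\ge1$ on $\partial\mathcal F$. Let $G$ be the set of $(p,z)\in\partial\mathcal F\times\mathbb R^A$ such that

- $|z_a|=\theta_a(p)$ for all $a$, and
- the functions $\gamma_a^{\operatorname{sgn}z_a}$ with $z_a\ne0$ vanish at $p$ and have the same jet there.

We call $(p,z)$ and $(p,-z)$ *antipodal*.

**Lemma 5.2.** The set $G$ is compact and projects onto $\partial\mathcal F$. The projection of a compact set $C\subset G$ without antipodal pairs is supported.

*Proof.* The defining conditions are preserved under limits, so $G$ is compact. Fix $p\in\partial\mathcal F$ and let $J=\{a:\theta_a(p)>0\}$. A neighborhood of $p$ in $\mathcal M$ is covered by the finitely many relatively closed sets
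$$\{\gamma_a^{\sigma_a}=u\text{ for all }a\in J\},\qquad\sigma\in\{\pm\}^J.$$
The point $p$ lies in the closure of the interior of one of them. The corresponding signs define a point of $G$ over $p$.

Now let $\sigma^1,\dots,\sigma^N\in\{\pm\}^J$ be the sign vectors of the points of $C$ over $p$. By compactness, no other sign vector on $J$ occurs in $C$ over a small coordinate ball $V$ about $p$. Let $\Gamma_i$ consist of the points in a smaller closed ball over which $\sigma^i$ occurs.

No two of these sign vectors are opposite. For each pair $i,j$ we may thus choose $a\in J$ with $\sigma^i_a=\sigma^j_a$ and put $f_{ij}=f_{ji}=\gamma_a^{\sigma_a^i}$. Lemma 5.1 yields a minorant which vanishes on all $\Gamma_i$. ∎

**Proposition 5.3.** Under Assumption 2.2, $\lambda(\mathcal F)\le2$ implies $\nu(\mathcal F)\le m$.

*Proof.* Let $\Sigma$ consist of the points of $\partial\mathcal F$ which have no relative neighborhood in the zero set of a minorant. By Lemma 2.4(1), $\Sigma$ is closed and nowhere dense, so $\dim\Sigma\le m-2$. The compact set $\{(p,\pm z):(p,z)\in G,\ p\in\Sigma\}$ lies in finitely many graphs over $\Sigma$. Both it and its antipodal quotient therefore have dimension at most $m-2$.

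Lemma 4.1, applied to the quotient map, covers this set by $m$ closed sets without antipodal pairs. Intersect them with $G$ and pass to small compact neighborhoods in $G$. By Lemma 5.2, the projections are supported, and they cover a neighborhood of $\Sigma$. The closure of the uncovered part of $\partial\mathcal F$ misses $\Sigma$. We add it to one of the projections, which remains supported. ∎

Together with Example 4.3, this shows that the classical worst case is exactly $m$, whether one counts all inequalities or only simultaneously active ones.

**Theorem 5.4.** Under Assumption 2.2, $\lambda(\mathcal F)\le2$ implies $\iota(\mathcal F)\le5\sqrt m$.

*Proof.* Put $q=\lceil\sqrt{6(m-1)}\,\rceil$ and $t=\lfloor(m-1)/q\rfloor$. We cover most of $G$ by $q+1$ sets without antipodal pairs. The remainder is a neighborhood of a set with small fibres, which receives its own sheets.

*Step 1: the exceptional set.* Let $\mathcal P$ be the space of homogeneous polynomial maps $\mathbb R^A\to\mathbb R^q$ of degree $2t+1$. We claim that, for almost every $T\in\mathcal P$, the set
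$$W=\{(p,z)\in G:T(z)=0\}$$
has at most $2t$ points over each $p$.

Finitely many $C^1$-hypersurfaces $H$ cover $\partial\mathcal F$. Fix one of them and sign vectors $\sigma^0,\dots,\sigma^t\in\{\pm\}^A$, and put $z^j(p)=(\sigma^j_a\theta_a(p))_a$. Consider the open part of $H$ where these vectors are non-zero and pairwise non-proportional. There, the evaluation $T\mapsto(T(z^j(p)))_j$ is surjective, as one sees from products of linear forms. The pairs $(p,T)$ for which it vanishes form a $C^1$-manifold of dimension
$$\dim\mathcal P+m-1-q(t+1)<\dim\mathcal P.$$
Its projection to $\mathcal P$ is a null set. A fibre of $W$ with $2t+1$ points would contain $t+1$ pairwise non-proportional vectors, so the claim follows. Fix such a map $T$. If $t=0$, then $W=\emptyset$, and Steps 2 and 3 are omitted.

*Step 2: counting clusters.* In a fibre of $G$, each coordinate takes at most two values. The maximum norm therefore induces an ultrametric on the fibre. Fix $1\ge r_1>\dots>r_{2t}>0$. Then $\|z-z'\|_\infty<r_k$ is an equivalence relation on each fibre. For $C\subset G$, let $n_k(C,p)$ be the number of its classes in the fibre of $C$ over $p$.

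Define compact sets by $D_1=W$ and
$$D_{k+1}=\{(p,z)\in D_k:\ \|z-z'\|_\infty=r_k\text{ for some }(p,z')\in W\}.$$
Step 1 implies $D_{2t+1}=\emptyset$. We claim that
$$\sum_{k=1}^{2t}n_k(D_k,p)\le6t-1\quad\text{for all }p.\tag{5.1}$$

The $k$-th term counts the open $r_k$-balls of the fibre $W_p$ which meet $D_k$. Any two balls of $W_p$ are nested or disjoint, so there are at most $4t-1$ distinct ones.

Suppose that a ball $B$ is first counted at level $k$ and is counted again later. Its diameter is less than $r_{k+1}$, and its distance from $W_p\setminus B$ is at least $r_k$. Hence $B$ misses $D_{k+2}$, and no subset of $B$ is counted after level $k+1$. Moreover, each ball of level at most $k+1$ which meets $B$ contains $B$. Thus $B$ is counted exactly twice and is minimal among the counted balls. Minimal balls are disjoint, so there are at most $2t$ of them. This proves (5.1).

The bound (5.1) persists when all $D_k$ are replaced by small closed neighborhoods $D_k'$ in $G$. Otherwise, choose representatives of $6t$ classes over a common point and let the neighborhoods shrink. Representatives at the same level $k$ have distance at least $r_k$, so a convergent subsequence would contradict (5.1).

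*Step 3: sheets near $W$.* For $k=2t,\dots,1$, we choose compact sets $C_k\subset D_k'$ with two properties:

- The interiors of $C_k,\dots,C_{2t}$ in $G$ cover $D_k$.
- No two points in a fibre of $C_k$ have distance exactly $r_k$.

Indeed, the compact set $D_k\setminus\bigcup_{i>k}\operatorname{int}C_i$ misses $D_{k+1}$ and so has the second property. A sufficiently small closed neighborhood of it serves as $C_k$.

Let $E_k$ be the quotient of $C_k$ by the fibrewise relation $\|z-z'\|_\infty<r_k$. By the second property, this relation is closed, so $E_k$ is compact and metrizable.

Fix $(p_0,z_0)\in C_k$. Over a small neighborhood $V$ of $p_0$, all points of $C_k$ are close to the finite fibre over $p_0$, in which the distance $r_k$ does not occur. Therefore the open set
$$O=\{(p,z)\in C_k:\ p\in V,\ \|z-z_0\|_\infty<r_k\}$$
is a union of classes, with at most one class over each $p$. So $E_k\to\partial\mathcal F$ is locally injective.

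Choose $a$ with $\theta_a(p_0)\ge1\ge r_k$. On $O$, the coordinate $z_a$ has a constant non-zero sign $\sigma$. The projection of $O$ thus lies in the zero set of the minorant $\gamma_a^\sigma$.

*Step 4: the remaining sheets.* Choose linear forms $l_0,\dots,l_q$ on $\mathbb R^q$ whose maximum is positive away from the origin. On the compact set $G\setminus\bigcup_k\operatorname{int}C_k$, we have $\max_il_i(T(z))\ge\delta$ for some $\delta>0$. Since $T$ is odd, the sets $\{(p,z)\in G:l_i(T(z))\ge\delta\}$ have no antipodal pairs. Their projections $S_i$ are supported by Lemma 5.2.

The disjoint union of all $S_i$ and $E_k$ is a sheet system. Its multiplicity is at most
$$q+\max\{1,6t\}\le\sqrt{24(m-1)}+1\le5\sqrt m,$$
where the last step is the Cauchy–Schwarz inequality. Proposition 3.3 completes the proof. ∎

## 6 Lower Bounds

Our examples are perturbed balls with a sequence of ridges. The ridges accumulate on a set $Y$, and the constraints active on $Y$ have to serve all ridges close to it.

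Put $n=m-1$. Let $Z$ be a closed smooth manifold of dimension $d\ge1$ with $2d+1\le n$. Let $\tilde Z\to Z$ be a double cover, with involution $z\mapsto-z$. Let $\kappa\colon Z\to\mathbb R^n$ be smooth, with image $Y\subset\{w:w_n=0,\ |w|\le1/4\}$. We also regard maps on $Z$ as maps on $\tilde Z$.

**Definition 6.1.** These data are *$\ell$-admissible* if for each $y\in Y$ there are smooth odd functions $\tau_1,\dots,\tau_\ell\colon\tilde Z\to[-1,1]$ with $\max_i\tau_i=1$ on the preimage of a neighborhood of $y$.

**Proposition 6.2.** For $\ell$-admissible data, there is a compact convex body $\mathcal F\subset\mathbb R^m$, locally described by at most $\ell$ strongly convex $C^\infty$-inequalities, with the following property. Suppose that $\mathcal F$ has a $C^1$-description of index at most $L$. Then there are a compact metrizable space $E'$, a continuous, locally injective map $\pi'\colon E'\to Y$ of multiplicity at most $L$, and a compact set
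$$\mathcal R\subset\{(z,e)\in\tilde Z\times E':\kappa(z)=\pi'(e)\}$$
which projects onto $\tilde Z$ and never contains both $(z,e)$ and $(-z,e)$.

*Proof.* Since $n\ge2d+1$, embeddings are dense among the maps $Z\to\mathbb R^n$. For $j\ge3$, choose an embedding $\kappa_j$ with $|\kappa_j-\kappa-2^{-j}e_n|<2^{-j-3}$. Its normal bundle has rank greater than $d$ and therefore contains every line bundle on $Z$. Applying this to the line bundle of $\tilde Z$, we obtain a smooth field of unit normals with $a_j(-z)=-a_j(z)$.

Take tubular neighborhoods $U_j$ of $\kappa_j(Z)$ with radius less than $2^{-j-3}$. They lie in the disjoint slabs $|w_n-2^{-j}|<2^{-j-2}$ and accumulate only on $Y$. Let $\chi_j\ge0$ be smooth, compactly supported in $U_j$, and equal to $1$ near $\kappa_j(Z)$. For $w=\kappa_j(z)+v\in U_j$ with $v$ normal, put
$$\varphi_j(z,v)=\chi_j(w)\,\langle a_j(z),v\rangle.$$
This expression is odd in $z$. So $|\varphi_j|$ is a function of $w$, and $\tau\varphi_j$ is a smooth function of $w$ for every smooth odd $\tau$. We extend both by zero.

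Finitely many tuples $(\tau_i)$ suffice in Definition 6.1. Choose $\varepsilon_j>0$ such that, for each of their members $\tau$, all derivatives of $\varepsilon_j\tau\varphi_j$ up to order $j$ have norm at most $2^{-j}$. Define
$$h=\sum_j\varepsilon_j|\varphi_j|,\qquad h_\tau=\sum_j\varepsilon_j\tau\varphi_j.$$
Each $h_\tau$ is of class $C^\infty$, with $\|h_\tau''\|\le1/4$.

If $\max_i\tau_i(\pm z)=1$, then $\max_i\tau_i\varphi_j=|\varphi_j|$ at $(z,v)$. If $w\in U_j$ is close to $y\in Y$, then $j$ is large and $\kappa(z)$ is close to $y$. Near a point outside $Y$, at most one summand is present. Hence $h=\max_ih_{\tau_i}$ near every point of $\mathbb R^n$, for a suitable tuple. We set
$$\mathcal F=\{(w,t)\in\mathbb R^n\times\mathbb R:\ |w|^2+t^2+h(w)\le1\}.$$
The left-hand side is locally a maximum of $\ell$ strongly convex smooth functions, and so it is convex. It vanishes at the origin, which implies MFCQ.

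Let $P(w)=(w,\sqrt{1-|w|^2})$ and $p_j(z)=P(\kappa_j(z))$. Near $p_j(z)$, the set $\mathcal F$ is given by two active inequalities with the independent gradients
$$N_j(\pm z)=2p_j(z)\pm\varepsilon_j\,(a_j(z),0).$$
They span the two extreme rays of the normal cone.

Now consider a description of index at most $L$ and its sheet system $E$ from the proof of Proposition 3.3. Each $e=(p,R)\in E$ determines the ray $R\,g'(p)$, which depends continuously on $e$. Every extreme ray of the normal cone at $p$ arises in this way.

Apply Lemma 3.2, and fix $j$ so large that $|p_j-P\circ\kappa|\le\eta$. Let $E'$ be the part of $Q$ over $P(Y)$, and identify $P(Y)$ with $Y$. Let $\mathcal R$ consist of the pairs $\big(z,[P(\kappa(z)),e]\big)$ for which $\pi(e)=p_j(z)$ and the ray of $e$ is spanned by $N_j(z)$. This set is compact and projects onto $\tilde Z$. The points $z$ and $-z$ require different elements in the same fibre of $E$, and these remain different by Lemma 3.2(1). ∎

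For two local inequalities, we let all double covers of one manifold accumulate on the same set. The proof combines the classical power sum formula for Moore's determinant with the cup product argument of Lusternik–Schnirelmann theory.

**Theorem 6.3.** For $m\ge4$, there is a compact convex body in $\mathbb R^m$, locally described by at most two strongly convex $C^\infty$-inequalities, all of whose $C^1$-descriptions have index at least
$$\big\lfloor\sqrt{m/2-1}\,\big\rfloor+2>\sqrt{m/2}.$$

*Proof.* Let $L=\lfloor\sqrt{m/2-1}\rfloor+1$. For $2\le j\le L$, put $k_j=\lceil\log_2j\rceil$, so that $j\le2^{k_j}\le2j-2$. Let $H_j$ be the linear span of $x_1,\dots,x_{k_j}$ in $\mathbb F_2[x_1,\dots,x_{k_L}]$. Then
$$\sum_{\alpha\in H_j}\alpha^i=0\quad\text{for }0\le i<2^{k_j}-1,\qquad\Delta_j:=\sum_{\alpha\in H_j}\alpha^{2^{k_j}-1}\ne0.\tag{6.1}$$
To see this, write $\alpha=\sum_\mu c_\mu x_\mu$. Then $\alpha^i=\prod_b\sum_\mu c_\mu x_\mu^{2^b}$, where $b$ runs through the positions of the binary ones of $i$. Summation over $c$ annihilates each term in which some $c_\mu$ is absent. For $i<2^{k_j}-1$, no term remains. For $i=2^{k_j}-1$, we are left with $k_j!$ distinct monomials.

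The product $\Delta=\Delta_2\cdots\Delta_L$ is non-zero and homogeneous of degree
$$d\le\sum_{j=2}^L(2j-3)=(L-1)^2\le m/2-1.$$
Choose one of its monomials $\prod_\mu x_\mu^{d_\mu}$ and let $X=\prod_\mu\mathbb{RP}^{d_\mu}$. This is a closed $d$-manifold, and
$$\Delta\ne0\quad\text{in }H^*(X;\mathbb F_2)=\mathbb F_2[x_1,\dots,x_{k_L}]/(x_\mu^{d_\mu+1}).\tag{6.2}$$

By Whitney's theorem [17], $X$ embeds in $\mathbb R^{2d}\subset\mathbb R^{n-1}$. After scaling, we identify it with its image $Y$. Let $Z$ consist of one copy of $X$ for each $\alpha\in H_L$. On that copy, let $\tilde Z$ be the unit sphere bundle of the line bundle $\mathcal L_\alpha$ with $w_1(\mathcal L_\alpha)=\alpha$, and let $\kappa$ be the embedding. All these covers are trivial over small balls. So the data are $2$-admissible, with $\tau_2=-\tau_1$.

Suppose that the body from Proposition 6.2 has a description of index at most $L$. By Tietze's theorem and antisymmetrization, there is a continuous function $\zeta(z,e)$ on $\{\kappa(z)=\pi'(e)\}$ which is odd in $z$ and equals $1$ on $\mathcal R$. For every $z$, the function $\zeta(z,\cdot)$ takes both values $1$ and $-1$.

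Let $X^{(j)}$ be the set of points with exactly $j$ preimages under $\pi'$. The locally closed sets $X^{(2)},\dots,X^{(L)}$ cover $X$. By compactness and local injectivity, $\pi'$ is a $j$-fold covering over $X^{(j)}$. The real functions on its fibres, modulo constants, form a vector bundle $\mathcal V_j$ of rank $j-1$.

For each $\alpha$, the function $\zeta$ defines a nowhere vanishing section of $\mathcal V_j\otimes\mathcal L_\alpha$. The top Stiefel–Whitney class of this bundle therefore vanishes [13]. In the Čech cohomology of $X^{(j)}$, this reads
$$\sum_{i=0}^{j-1}w_i(\mathcal V_j)\,\alpha^{j-1-i}=0.$$
Multiply by $\alpha^{2^{k_j}-j}$ and sum over $\alpha\in H_j$. By (6.1), only the term $i=0$ survives. Hence $\Delta_j$ vanishes on $X^{(j)}$.

A Čech class which vanishes on a closed subset of a paracompact Hausdorff space vanishes on a neighborhood of that subset [15, Section 6.6]. As $X^{(j)}$ is closed in an open subset of $X$, the class $\Delta_j$ vanishes on an open neighborhood of $X^{(j)}$. These neighborhoods cover $X$, so the cup product $\Delta$ is zero. This contradicts (6.2). ∎

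With three local inequalities, a ridge can collapse onto a set of half its dimension. We use the projection of a join of circles onto a simplex. Similar uses of joins appear in Bogdanov's work on local and global chromatic numbers [6] and in that of Balitskiy and Berdnikov on Urysohn width [3].

**Theorem 6.4.** For $m\ge4$, there is a compact convex body in $\mathbb R^m$, locally described by at most three strongly convex $C^\infty$-inequalities, all of whose $C^1$-descriptions have index at least $\lfloor m/4\rfloor+2$.

*Proof.* Let $d=\lfloor m/2\rfloor-1$ and $k=\lfloor d/2\rfloor$. Take $Z=\mathbb{RP}^d$, $\tilde Z=\mathbb S^d\subset\mathbb R^{d+1}\subset\mathbb C^{k+1}$, and
$$\kappa(z)=\tfrac14\big(|z_0|^2,\dots,|z_k|^2,0,\dots,0\big).$$
Then $Y$ lies in a $k$-simplex.

Over a neighborhood of any $y\in Y$, some $|z_a|$ is bounded away from zero. For the cube roots of unity $\omega_1,\omega_2,\omega_3$, we have $\max_i\operatorname{Re}(\omega_iz_a)\ge|z_a|/2$. Let $\vartheta\colon\mathbb R\to[-1,1]$ be smooth, odd and equal to $1$ on $[1,\infty)$. For large $C$, the functions $\tau_i=\vartheta(C\operatorname{Re}(\omega_iz_a))$ show that the data are $3$-admissible.

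Suppose that the body from Proposition 6.2 has a description of index $L$. Lemma 4.1 covers $E'$ by $L+k$ closed sets $E_i$ on which $\pi'$ is injective. The closed sets
$$A_i=\{z\in\mathbb S^d:(z,e)\in\mathcal R\text{ for some }e\in E_i\}$$
cover $\mathbb S^d$. If both $z$ and $-z$ belonged to $A_i$, injectivity would force them to use the same $e$, which is impossible. Fan's theorem gives $L\ge d+2-k=\lfloor m/4\rfloor+2$. ∎

Theorems 4.2, 5.4, 6.3 and 6.4 prove (1.2) and (1.3). The examples also limit what any reformulation can achieve for the multiplier set $\Lambda(p_*)$ of [5, Section 4].

**Corollary 6.5.** For every $C^1$-description of the body in Theorem 6.3, there is a linear objective with a global minimizer $p_*$ at which $\dim\Lambda(p_*)\ge\lfloor\sqrt{m/2-1}\rfloor$. For the body in Theorem 6.4, the same holds with the bound $\lfloor m/4\rfloor-1$.

*Proof.* Choose $p_*$ such that $g(p_*)$ has the largest index $L$, and let $f(x)=-\sum_{i=1}^Lg_i'(p_*)\,x$. By convexity, $p_*$ minimizes $f$ on $\mathcal F$. In an adapted chart, $\Lambda(p_*)$ consists of all $\mu\in\mathbb R^L_+$ with $\sum_i(\mu_i-1)\,g_i'(p_*)=0$. It contains $(1,\dots,1)$, and the $g_i'(p_*)$ span a space of dimension at most $\lambda(\mathcal F)$. Hence $\dim\Lambda(p_*)\ge L-\lambda(\mathcal F)$. ∎

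## 7 Conclusion and Outlook

For compact sets with qualified local inequality descriptions, the freedom to choose a target manifold does not remove the cost of passing to a global description. With two local inequalities, it lowers the worst-case number of active constraints from $m$ to order $\sqrt m$, and no choice of target achieves a smaller order. With any fixed number $\ell\ge3$, the order remains $m$.

We have not determined the best constants in (1.2), nor the dependence of $I(m,\ell)$ on $\ell$. Sets with equality constraints were not treated. The bodies in Section 6 use infinitely many ridges and flat functions, so our lower bounds for general targets do not cover real-analytic local data.

## References

1. R. Andreani, M. da Rosa, L. D. Secchin. A new constant-rank-type condition related to MFCQ and local error bounds. Optimization Online, 2025.
2. G. Averkov, L. Bröcker. Minimal polynomial descriptions of polyhedra and special semialgebraic sets. *Adv. Geom.* 12, 2012.
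3. A. Balitskiy, A. Berdnikov. Local-to-global Urysohn width estimates. arXiv:2008.07718.
4. R. Bergmann, R. Herzog. Intrinsic formulation of KKT conditions and constraint qualifications on smooth manifolds. *SIAM J. Optim.* 29, 2019.
5. R. Bergmann, R. Herzog, J. Ortiz López, A. Schiela. First- and second-order analysis for optimization problems with manifold-valued constraints. arXiv:2110.04882.
6. I. I. Bogdanov. Examples of topologically highly chromatic graphs with locally small chromatic number. arXiv:1311.2844.
7. R. Engelking. *Dimension Theory*. North-Holland, 1978.
8. K. Fan. A generalization of Tucker's combinatorial lemma with topological applications. *Ann. of Math.* 56, 1952.
9. M. Grötschel, M. Henk. On the representation of polyhedra by polynomial inequalities. arXiv:math/0203268.
10. K. Jänich. On the classification of $O(n)$-manifolds. *Math. Ann.* 176, 1968.
11. D. Joyce. On manifolds with corners. arXiv:0910.3518.
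12. F. Martinez-Figueroa. Generalized Borsuk graphs. arXiv:2110.06453.
13. J. W. Milnor, J. D. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.
14. G. Simonyi, G. Tardos. Local chromatic number, Ky Fan's theorem, and circular colorings. *Combinatorica* 26, 2006.
15. E. H. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.
16. E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
17. H. Whitney. The self-intersections of a smooth $n$-manifold in $2n$-space. *Ann. of Math.* 45, 1944.
18. W. H. Yang, L.-H. Zhang, R. Song. Optimality conditions for the nonlinear programming problems on Riemannian manifolds. *Pac. J. Optim.* 10, 2014.
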